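# Exact Quantum Schrödinger Bridges Between Non-Gaussian Distributions on ℝⁿ

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimality system of the Quantum Schrödinger Bridge Problem (QSBP) asks for a free Schrödinger wave with prescribed initial and final densities. It can be solved in closed form between Gaussians, while general marginals on $\mathbb R^n$ have been treated by approximation. We prove an exact existence theorem in every dimension. Any two regular densities with a common, sufficiently heavy power tail are joined by a continuum of exact bridges, for every sufficiently small diffusion coefficient. Moreover, every coupling of the two densities is a classical limit of exact bridges. The theorem covers any two Gaussian mixtures once a Student component of arbitrarily small weight is added. Without that component existence can fail, and with finite variance not every coupling can occur. The proof is a convex integration scheme that moves the error of an approximate bridge into the tails faster than the tails decay.

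## 1 Introduction

The classical *Schrödinger Bridge Problem* reduces to two heat equations coupled through their boundary values. Its use in generative modeling rests on the theorems of Fortet and Beurling [2, 3], which solve this system for general marginals. The quantum problem [4, 5] replaces relative entropy by the Guerra–Morato action, and its optimality system is
$$
i\partial_t\psi=-\beta\Delta\psi,\qquad |\psi(\cdot,0)|^2=\rho_0,\qquad |\psi(\cdot,1)|^2=\rho_1 .\tag{1}
$$
Bordyuh, Clevert and Bertolini [1] solved (1) between Gaussians. For general data they propagate the components of a Gaussian mixture independently and drop the coupling term in the Bohm potential. This leaves open whether the bridge being approximated exists.

Solving (1) amounts to prescribing the moduli of a function and of its Fourier transform. The uniqueness question is the Pauli problem [6], and the existence question is known in optics as phase-only beam shaping. Stationary phase and optimal transport give approximate solutions [7, 8], and displacement interpolations arise as semiclassical limits [9]. Andreys and Jaming [10] approximate prescribed moduli on bounded intervals. Among exact results, Idel and Wolf [11] treat uniform marginals in finite dimension. Fang and Hou [12] iterate oscillatory corrections to make finitely many densities of a free wave exactly even, without prescribing them. We know of no exact existence theorem for a general class of marginals on $\mathbb R^n$.

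We prove such a theorem. Our contributions are the following:

- In Section 2, we show that finite variance restricts the possible classical limits of exact bridges.
- In Section 3, we state the main theorem: for heavy tails, exact bridges exist, are far from unique, and realize every coupling.
- In Sections 4 and 5, we describe the construction and apply it to Gaussian mixtures, to smoothed data and to the Pauli problem.

The iteration follows the pattern of Nash and Kuiper [13, 14], and its first step is the Bessel corrugation used for isometric embeddings [15]. Oscillatory corrections with quadratic phases also appear in [12]. The new ingredient is a way to absorb all the harmonics of such a correction into a prescribed Fourier modulus.

## 2 From Gaussian to General Marginals

We write $e(s)=e^{2\pi is}$ and $\hat f(y)=\int f(x)e(-x\cdot y)\,dx$, and $\|\cdot\|$ is the $L^2$ norm. We set
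$$h=4\pi\beta,\qquad R=h^{-1/2}.$$
The proofs for this section are in Appendix A.

**Definition 1.** An *exact bridge* between probability densities $\rho_0,\rho_1$ is a function $\psi\in L^2(\mathbb R^n)$ whose evolution $\psi_t=e^{i\beta t\Delta}\psi$ satisfies $|\psi_0|^2=\rho_0$ and $|\psi_1|^2=\rho_1$ almost everywhere.

### 2.1 The Fourier formulation

**Proposition 2.** *Put $f(x)=R^{-n/2}e(|x|^2/2)\,\psi(x/R)$ and $a_j(x)=R^{-n/2}\sqrt{\rho_j(x/R)}$. Then $\psi$ is an exact bridge if and only if*
$$|f|=a_0,\qquad |\hat f|=a_1.\tag{2}$$

### 2.2 Classical limits and two obstructions

**Definition 3.** Let $\gamma$ be a coupling of $\rho_0$ and $\rho_1$. A family $\psi^\beta$ has *classical limit* $\gamma$ if, for all $\xi,\eta\in\mathbb R^n$, as $\beta\to0$,
$$
G_\beta(\xi,\eta):=\int e(\xi\cdot x)\,\psi^\beta(x+h\eta)\,\overline{\psi^\beta(x)}\,dx\;\longrightarrow\;\int e\big(\xi\cdot x+\eta\cdot(y-x)\big)\,d\gamma(x,y).
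$$

This says that the Wigner measure [16] is the law of position $x$ and velocity $y-x$ under $\gamma$. We have $\int e(\xi\cdot x)|\psi^\beta_t|^2dx=e(th|\xi|^2/2)\,G_\beta(\xi,t\xi)$. Hence $|\psi_t^\beta|^2$ converges weakly to the law of $(1-t)x+ty$.

Some condition on the tails is unavoidable. Part (a) below is a standard entire-function argument, included for comparison.

**Proposition 4.**

*(a) Suppose $\rho_0$ is Gaussian and $\int e^{c|y|^2}\rho_1\,dy<\infty$ for some $c>0$. If an exact bridge exists for some $\beta>0$, then $\rho_1$ is Gaussian.*

*(b) Suppose $\rho_0$ is positive and $C^1$, and both marginals have finite second moments. If $\gamma$ is a classical limit of exact bridges, then $v(x)=\mathbb E_\gamma[\,y-x\mid x\,]$ is curl-free as a distribution.*

## 3 Exact Solution of the Quantum Schrödinger Bridge Problem for Heavy-Tailed Measures

**Definition 5.** A probability density $\rho\in C^1(\mathbb R^n)$ belongs to $\mathcal T(\alpha,L)$ if
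$$
L^{-1}\le(1+|x|)^{n+\alpha}\rho(x)\le L,\qquad |\nabla\log\rho(x)|\le \frac{L}{1+|x|}
$$
everywhere, and $x\cdot\nabla\log\rho(x)\le-1/L$ for $|x|\ge L$.

**Theorem 6.** *Let $n\ge1$, $0<\alpha\le 1/100$ and $L\ge1$. There is $\beta_0=\beta_0(n,\alpha,L)>0$ such that the following hold for all $\rho_0,\rho_1\in\mathcal T(\alpha,L)$.*

1. *For every $0<\beta\le\beta_0$ there is an exact bridge from $\rho_0$ to $\rho_1$.*
2. *For every such $\beta$ there is a continuum of exact bridges, no two of which differ by a constant phase.*
3. *Every coupling of $\rho_0$ and $\rho_1$ is the classical limit of a family $(\psi^\beta)_{\beta\le\beta_0}$ of exact bridges.*

The proof is in Appendix B. No symmetry, log-concavity or closeness of the marginals is assumed, and no small value of $\beta$ is excluded.

Part 3 includes the monotone coupling of Brenier and McCann [17], so optimal transport is a limit of exact bridges. So is the independent coupling. For $n\ge2$, part 3 is false when $\alpha>2$: if $\rho_0=\rho_1$ is radial, Proposition 4(b) excludes rotation by a right angle.

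| Marginals | Exact bridges | Classical limits |
|---|---|---|
| Both Gaussian | Exist for small $\beta$ [1] | Include optimal transport |
| Gaussian and non-Gaussian, with Gaussian tails | None, for any $\beta$ | None |
| $\mathcal T(\alpha,L)$, $\alpha>2$ | Open in general | Mean velocity must be curl-free |
| $\mathcal T(\alpha,L)$, $\alpha\le1/100$ | A continuum, for all small $\beta$ | All couplings |

## 4 Construction of the Bridge: Algorithm

The set $\{|f|\le a_0,\ |\hat f|\le a_1\}$ is compact in $L^2$. We therefore cannot use corrections of fixed size and arbitrarily high frequency. A correction at frequency $X$ has to fit under $a_1$ near $|y|=X$, and whatever room it leaves there becomes a new error.

Suppose $f$ nearly satisfies (2) in balls of radius about $\lambda$ and is very small outside them. One stage extends this to radius about $\lambda^4$.

> **Algorithm 1: one stage**
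>
> 1. Cut both balls into small cells. In each cell add an oscillation that raises the modulus to its prescribed value. In the dual variable its harmonics land in distant cubes, called *windows*.
> 2. A window now holds a wave whose amplitude is a small fraction $r$ of the prescribed one. Complete it to full modulus with a Möbius function. The harmonics of this *reflection* land in new windows.
> 3. Tune two consecutive reflections so that their leading harmonics fill their windows completely. The other windows have fractions of order $r^2$ or less.
> 4. Repeat step 3 a bounded number of times.
> 5. Fill the remaining space with wavepackets joining cubes of equal mass.

The windows lie at distance about $X=\lambda^{3.9}$, where the tail has mass at least of order $X^{-\alpha}$. The incoming error has mass at most $\lambda^{-1/25}$. The condition $\alpha\le1/100$ makes the error fit.

## 5 Applications

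Let $S_\alpha\propto(1+|x|^2)^{-(n+\alpha)/2}$ be the Student density, with $0<\alpha\le1/100$.

**Gaussian mixtures.** Let $p_0,p_1$ be finite Gaussian mixtures, or any Schwartz densities, and let $0<\theta\le1$. Then $(1-\theta)p_j+\theta S_\alpha\in\mathcal T(\alpha,L)$ for some $L$. These two densities therefore have exact bridges for all small $\beta$, with no term of the Bohm potential neglected. By Proposition 4(a), this can fail at $\theta=0$.

**Smoothed data.** Let $\nu_0,\nu_1$ be compactly supported probability measures, for example empirical measures. Their convolutions with $s^{-n}S_\alpha(\cdot/s)$ lie in some $\mathcal T(\alpha,L)$ for every $s>0$. Thus any two such distributions can be bridged exactly after smoothing at an arbitrarily small scale.

**The Pauli problem.** Take a solution $f$ of (2) with $R^{-2}=2\pi\hbar$. The state $R^{n/2}f(R\,\cdot)$ has position density $\rho_0$ and momentum density $\rho_1$. So for small $\hbar$, every pair in $\mathcal T(\alpha,L)$ is the pair of position and momentum densities of a pure state.

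## 6 Discussion and Conclusions

Theorem 6 is a quantum counterpart of the Fortet–Beurling existence theorem, for a class of marginals that is dense in total variation. Unlike the classical system, (1) selects neither a unique bridge nor a unique small-noise limit.

The theorem solves the boundary value problem (1) in $L^2$. We do not claim that the solutions have finite action or minimize it. The threshold $\beta_0$ is not of practical size, and the exponent $1/100$ comes from the method. For $n\ge2$, the critical tail index for part 3 lies between $1/100$ and $2$. Its value remains open, as does existence for lighter power tails.

## A Proofs of the Results of Section 2

**Proof of Proposition 2.** The kernel of $e^{i\beta\Delta}$ is $(ih)^{-n/2}e(|x-y|^2/2h)$. Expanding the square gives $|\psi_1(y)|=R^{n/2}|\hat f(Ry)|$. ∎

**Proof of Proposition 4.** (a) The decay of $\hat f$ makes $f$ entire, with $|f(z)|\le Ce^{C|z|^2}$. The entire function $f(z)\overline{f(\bar z)}$ extends the Gaussian $a_0^2$, so $f$ has no zeros. Thus $f=e^g$ with $\operatorname{Re}g\le C(1+|z|^2)$. By the Borel–Carathéodory inequality, $g$ is a quadratic polynomial. Hence $|\hat f|^2$ is Gaussian.

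(b) By (2), $f\in H^1$, and
$$\|h\nabla\psi\|\le 2\pi\sum_{j=0,1}\Big(\int|x|^2\rho_j\Big)^{1/2}.$$
The function $u=\psi/\sqrt{\rho_0}$ is unimodular and lies in $H^1_{\rm loc}$. The fields $v_\beta=\frac h{2\pi}\operatorname{Im}(\bar u\nabla u)$ are bounded in $L^2(\rho_0)$. Their curl has entries $\frac h\pi\operatorname{Im}(\overline{\partial_ku}\,\partial_lu)$. These vanish because each $\partial_ku$ is a real multiple of $iu$.

For fixed $\xi$, the gradient
$$\nabla_\eta G_\beta=\int e(\xi\cdot(x-h\eta))\,h\nabla\psi(x)\,\overline{\psi(x-h\eta)}\,dx$$
is Lipschitz in $\eta$, uniformly for $h\le1$. So the convergence in Definition 3 passes to the gradients at $\eta=0$. Since $h\bar\psi\nabla\psi=\frac h2\nabla\rho_0+2\pi i\rho_0v_\beta$, we get
$$\int e(\xi\cdot x)\,v_\beta\,\rho_0\,dx\to\int e(\xi\cdot x)\,v\,\rho_0\,dx .$$
Thus $v_\beta\rightharpoonup v$ in $L^2(\rho_0)$, and $v$ is curl-free. ∎

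## B Proof of the Main Theorem

### B.1 Conventions

The map $f\mapsto f^*=\overline{\hat f}$ is an additive isometric involution. Write $f_0=f$ and $f_1=f^*$, and call the domain of $f_j$ *side $j$*. To *add $\phi$ on side $j$* means to replace $f_j$ by $f_j+\phi$, and hence $f_{1-j}$ by $f_{1-j}+\phi^*$. The *mass* of a set on side $j$ is the integral of $a_j^2$ over it.

Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $n,\alpha,L$. We take $R$ large in terms of these. Definition 5 gives
$$
a_j^2\asymp \frac{R^\alpha}{(R+|x|)^{n+\alpha}},\qquad |\nabla\log a_j|\le\frac C{R+|x|},\qquad x\cdot\nabla\log a_j\le-c\ \ \text{for } |x|\ge LR.\tag{3}
$$

Throughout, $\lambda\ge R$ and $\epsilon=\lambda^{-1/6}$. A function is *negligible* if it is bounded by $C_N\lambda^{-N}(1+|x|)^{-N}$ for every $N$. A sum of $\lambda^C$ negligible functions is negligible. It is also at most $\epsilon a_j$, because $c(\lambda+|x|)^{-n}\le a_j\le C$.

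### B.2 Wavepackets

Fix an even smooth function $0\le\chi\le1$ that equals $1$ on $[-1+2\epsilon,1-2\epsilon]$, is supported in $[-1+\epsilon,1-\epsilon]$, and satisfies $|\chi^{(k)}|\le C_k\epsilon^{-k}$. For a cube $P=p+(-s_P,s_P)^n$, put $\chi_P(x)=\prod_i\chi((x_i-p_i)/s_P)$.

A *packet* with *source* $P$ is a function $\phi=A\chi_P\,e(\Phi)$, where $A\ge0$, $\Phi$ is real, and
$$\nabla\Phi(x)=q+\kappa(x-p),\qquad\kappa\in\mathbb R\setminus\{0\}.$$
Its *target* is the cube $Q=\nabla\Phi(P)$. Its *target amplitude* $A'\ge0$ is defined by $A'^2|Q|=A^2|P|$.

**Lemma 7.** *Suppose $P,Q\subset\{|x|\le\lambda^5\}$, $s_Ps_Q\ge\lambda^{1/2}$ and $A'\le C$. Then $\phi^*$ is negligible outside $Q$. On $Q$,*
$$\phi^*=A'\big(\chi_Q+O(\epsilon)\big)\,e(\Psi),$$
*where $\Psi$ is real and $\nabla\Psi$ is the inverse map of $\nabla\Phi$.*

*Proof.* Let $K=\kappa s_P^2$, so that $|K|=s_Ps_Q\ge\epsilon^{-3}$. Define the even function $\chi^K$ by $\widehat{\chi^K}(\xi)=e(-\xi^2/2K)\hat\chi(\xi)$. Completing the square gives
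$$\phi^*(y)=A'e(\Psi(y))\prod_i\overline{\chi^K(z_i)},\qquad z=(y-q)/s_Q,$$
where $\Psi$ is the Legendre transform of $\Phi$ plus a constant.

Since $|\hat\chi(\xi)|\le C|\xi|^{-1}(1+\epsilon|\xi|)^{-3}$, we have
$$\|\chi^K-\chi\|_\infty\le \frac C{|K|}\int\xi^2|\hat\chi|\le \frac{C}{|K|\epsilon^2}\le C\epsilon .$$
This proves the formula on $Q$.

Next, $|\chi^K(t)|=|K|^{1/2}\,|\int\chi(u)\,e(K(u-t)^2/2)\,du|$. For $|t|\ge1$ we have $|u-t|\ge\epsilon|t|$ on the support of $\chi$. Integrating by parts $N$ times gives
$$|\chi^K(t)|\le C_N|K|^{1/2}(|K|\epsilon^2|t|)^{-N}\le C_N\epsilon^{N-2}|t|^{-N}.$$
Outside $Q$ we have $|z|_\infty\ge1$ and $1+|y|\le C\lambda^5|z|_\infty$. As $N$ is arbitrary, $\phi^*$ is negligible there. ∎

**Lemma 8 (filling empty regions).** *Let $\lambda\le\Lambda\le\lambda^4$. For $j=0,1$, let $\Omega_j$ be a set on side $j$ contained in $\{c\Lambda\le R+|x|\le C\Lambda\lambda^{1/5}\}$. Assume that the two masses differ by $O(\epsilon)$. Assume also that the points of $\Omega_j$ within distance $\sqrt n\,\lambda^{4/5}$ of its complement have mass $O(\epsilon)$.*

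*Then there is a sum $v$ of at most $\lambda^C$ packets such that $v_j$ is negligible outside $\Omega_j$, and*
$$|v_j|\le(1+C\epsilon)a_j,\qquad\int_{\Omega_j}|v_j|^2\ge\int_{\Omega_j}a_j^2-C\epsilon\qquad(j=0,1).$$

*Proof.* Take the cubes of a grid of side $\lambda^{4/5}$ that lie in $\Omega_j$. They miss mass $O(\epsilon)$. On each of them $a_j=(1+O(\epsilon))A$, where $A$ is the value at the center.

Set $\mu=R^\alpha\Lambda^{-n-\alpha}\lambda^{n/3}$. Pack each grid cube with small cubes of volume $\mu/A^2$. By (3), their sides lie between $c\lambda^{1/3}$ and $\lambda^{3/5}$, so the packing loses a fraction $O(\epsilon)$.

Pair the small cubes on side $0$ with those on side $1$ in any way, until one side runs out. The unpaired mass is $O(\epsilon)$. For each pair $(P,Q)$, add on side $0$ a packet with source $P$, target $Q$ and amplitude $(\mu/|P|)^{1/2}$. Its target amplitude is $(\mu/|Q|)^{1/2}$. Lemma 7 gives the claims. ∎

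### B.3 The iteration

For $\lambda\ge R^{6/5}$, let $m(\lambda)=(R/\lambda)^\alpha$. Let $B_j(\lambda)$ be the ball about the origin on side $j$ whose complement has mass $m(\lambda)$. By (3), its radius is $\asymp\lambda$.

A Schwartz function $f$ is *$\lambda$-admissible* if, for $j=0,1$,
$$
\begin{aligned}
&|f_j|\le a_j\ \text{ on }B_j(\lambda),\\
&|f_j(x)|\le(1-\lambda^{-1})|x|^{-2n-2}\ \text{ outside }B_j(\lambda),\\
&\int_{B_j(\lambda)}(a_j^2-|f_j|^2)\le\lambda^{-1/25}.
\end{aligned}\tag{4}
$$
In particular, $|f_j|\le\epsilon a_j$ outside $B_j(\lambda)$.

**Proposition 9.** *If $f$ is $\lambda$-admissible, there is a $\lambda^4$-admissible $f'$ with $\|f'-f\|^2\le Cm(\lambda)$.*

*Proof.* Set
$$\delta=\lambda^{-1/25},\quad \ell=\epsilon/\lambda,\quad X=\lambda^{3.9},\quad D=R^\alpha X^{-n-\alpha},\quad\Gamma=\lceil\log\lambda\rceil .$$
Since $\alpha\le1/100$, we have $\lambda^{-0.039}X^{-n}\le D\le X^{-n}$.

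We write $U\lesssim V$ for $U\le(\log\lambda)^CV$, and $U\approx V$ if both $U\lesssim V$ and $V\lesssim U$. The construction has at most 19 generations, so the exponents $C$ stay bounded. By (3), $|x|\approx X$ is equivalent to $a_j(x)^2\approx D$.

**Step 1: cells.** We first show that $|\nabla f_j|\le C\lambda a_j$ on $B_j(\lambda)$. Split $f_j$ by a smooth Fourier cutoff at scale $C\lambda$. The low-frequency part is the convolution of $f_j$ with a Schwartz kernel at scale $1/\lambda$. Its gradient is $O(\lambda a_j)$, because $|f_j|\le a_j$ and $a_j(x-u)\le C(1+|u|)^na_j(x)$. Since $|\hat f_j|=|f_{1-j}|$, (4) bounds the gradient of the remaining part by $C\lambda^{-n-1}\le Ca_j$.

The *cells* on side $j$ are the cubes of a grid of half-side $\ell$ that lie in $B_j(\lambda)$. They cover this ball up to mass $O(\epsilon)$. On a cell $P$ with center $p$, we have $f_j=f_j(p)+O(\epsilon a_j)$. Define
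$$d_P=\big(a_j(p)^2-|f_j(p)|^2\big)|P|+\delta(\ell/\lambda)^n,\qquad w_P=\big(\lambda^{1/2000}d_P/D\big)^{1/n}.$$
By (4), the sum of $d_P$ over the cells of both sides is at most $C\delta$. Also $\delta(\ell/\lambda)^n\le d_P\le C\ell^n$. Therefore
$$\sum_Pw_P^n\le C\lambda^{-1/2000}X^n,\qquad\lambda^{1.69}\le w_P\le\lambda^{-0.9}\epsilon X.\tag{5}$$

**Step 2: the placement rule.** We treat the cells of both sides in order of decreasing $w=w_P$. For each cell, Steps 3–6 add $\lesssim1$ packets. Their targets are called *windows*. Those steps will show that, whatever choices are made, every window $Q$ with center $q$ satisfies
$$|q|\approx X,\qquad\lambda\le s_Q\lesssim w.\tag{6}$$
By (3) and (5), $a_0$ and $a_1$ are then constant on $Q$ up to a factor $1+O(\epsilon)$.

The *ratio* of a window on side $i$ is $A'/a_i(q)$, where $A'$ is the target amplitude of its packet. A window is *full* if its ratio is $1$.

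Windows are created in batches that depend on random parameters. Each batch will have two properties:

- Each center has a probability density $\lesssim X^{-n}$.
- Any two centers on the same side are at distance $\gtrsim X$.

By the second property, windows of the batch on the same side are disjoint. Every earlier window belongs to a cell $P'$ with $w_{P'}\ge w$. So a new window can meet an earlier one only if its center lies in a fixed set of measure $\lesssim\sum_{P'}w_{P'}^n$. By (5) and the first property, the probability of any collision is $\lesssim\lambda^{-1/2000}$, which is less than $1$.

We fix parameters with no collision. Thus all windows on a given side are disjoint.

**Step 3: filling a cell.** Let $P$ be a cell on side $j$, and put $A=a_j(p)$. Write $f_j(p)=A\zeta J_0(t)$, where $|\zeta|=1$ and $t$ lies between $0$ and the first zero of the Bessel function $J_0$. We use the standard facts
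$$e^{it\sin\theta}=\sum_kJ_k(t)e^{ik\theta},\qquad|J_k(t)|\le\frac{(t/2)^{|k|}}{|k|!},\qquad t^2\le C\big(1-J_0(t)^2\big).$$

Choose $y$ uniformly in $\{X\le|y|\le2X\}$, and let $\nabla\Theta=y+(w/\ell)(x-p)$. Add on side $j$ the packets
$$A\zeta J_k(t)\,\chi_P\,e(k\Theta),\qquad0<|k|\le\Gamma,$$
absorbing constant phases into the exponent. On $P$, their sum with $f_j$ is
$$(1-\chi_P)f_j(p)+\chi_PA\zeta e^{it\sin2\pi\Theta}+O(\epsilon A).\tag{7}$$
This has modulus at most $(1+C\epsilon)A$, and at least $(1-C\epsilon)A$ where $\chi_P=1$. The added function is $O(tA)$, so its squared norm is $O(d_P)$.

The windows have centers $ky$ and half-sides $|k|w$. They form a batch and satisfy (6). Lemma 7 applies because $\ell w\ge\lambda^{1/2}$. By Parseval, $J_k(t)^2\le1-J_0(t)^2$ for $k\ne0$. So the ratios satisfy
$$r^2\lesssim \frac{d_P}{Dw^n}=\lambda^{-1/2000}.$$
These are the windows of generation 1.

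**Step 4: reflection in a window.** From now on $P$ denotes a window on side $j$, with center $p$ and ratio $r\le\lambda^{-1/5000}$. Let $Q$, with center $q$, be the source of its packet. Put $A=a_j(p)$. By Lemma 7, that packet contributes
$$Ar\chi_Pe(\Phi)+O(\epsilon A)$$
on $P$, where $\nabla\Phi=q+\kappa(x-p)$ maps $P$ onto $Q$.

Given $\sigma>0$ and a point $q_1$, let $\nabla\Theta=q_1+\sigma\kappa(x-p)$. With $u=re(\Phi)$ and $z=e(\Theta)$, the function
$$\frac{u+z}{1+\bar uz}=u+(1-r^2)\sum_{k\ge1}(-\bar u)^{k-1}z^k$$
has modulus one. To *reflect in $P$* is to add on side $j$ the packets
$$A(1-r^2)\chi_P(-\bar u)^{k-1}z^k,\qquad1\le k\le\Gamma.$$
Together with the incoming packet, they have modulus $A(\chi_P+O(\epsilon))$ on $P$.

The new windows $Q_k$ lie on side $1-j$. Their centers and half-sides are
$$q_k=kq_1-(k-1)q,\qquad s_{Q_k}=|k\sigma-k+1|\,s_Q.\tag{8}$$
We always choose $\sigma$ and $q_1$ so that $Q_1$ is full. This is the condition
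$$a_{1-j}(q_1)^2=(1-r^2)^2\,\frac{a_j(p)^2|P|}{\sigma^n|Q|}.\tag{9}$$
The ratio $r_k$ of $Q_k$ is then given by
$$r_k^2=r^{2k-2}\,\frac{a_{1-j}(q_1)^2}{a_{1-j}(q_k)^2}\,\frac{\sigma^n}{|k\sigma-k+1|^n}.\tag{10}$$
Lemma 7 applies to these packets once (6) and $r_k\le1$ are checked.

**Step 5: generation 2.** Reflect once in each generation 1 window whose ratio exceeds $\epsilon$. Choose $q_1$ uniformly in $\{X\le|q_1|\le2X\}$, and solve (9) for $\sigma$.

Here $Q$ is a cell, so $|q|\le C\lambda$ and $\sigma\approx w/\ell$, which is large. By (8), the new windows form a batch, with $|q_k|\approx X$ and half-sides $\approx w$. By (10), those with $k\ge2$ have ratio $\lesssim\lambda^{-1/4000}$, hence at most $\lambda^{-1/5000}$.

**Step 6: double reflection.** Let $P$ be a window of generation at least 2, with ratio $\epsilon<r\le\lambda^{-1/5000}$. Assume that $P$ and its source $Q$ have half-sides $\approx w$ and centers of size $\approx X$. This holds in generation 2. Abbreviate $a=a_j$ and $b=a_{1-j}$.

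*First reflection.* Let $\tau_0\le1/20$ be a small constant, fixed below. In the derivative bounds that follow, $C$ does not depend on $\tau_0$. Choose independently:

- $\tau$ uniformly in $[\tau_0,2\tau_0]$;
- a unit vector $\omega$ uniformly in $\{\omega\cdot q\le0\}$;
- a unit vector $\omega'$ uniformly in $\{\omega'\cdot p\le0\}$.

When $n=1$, each of the last two sets is a single point.

Reflect in $P$ with $\sigma=(1+\tau)/2$. The right side of (9) is $\approx D$. By (3), exactly one point $q_1$ on the ray $\mathbb R_+\omega$ satisfies (9), and
$$|q_1|\approx X,\qquad\partial_\tau\log|q_1|\asymp1.\tag{11}$$
Because $\omega\cdot q\le0$, we have $|q_k|\ge|q_1|$ and $|q_1-q|\ge|q_1|$. Hence $|q_k|\approx X$, and (3) and (11) give
$$|\partial_\tau\log b(q_2)|\le C.\tag{12}$$

For $k\ge3$ we have $|k\sigma-k+1|\ge1/3$. So $Q_k$ has half-side $\approx w$ and ratio $\lesssim r^2$. The window $Q_2$ has half-side $\tau s_Q\approx w$. By (10), its ratio $r'$ satisfies
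$$r'\approx r,\qquad|\partial_\tau\log r'|\le C/\tau_0.$$

*Second reflection.* Reflect in $Q_2$, whose source is $P$, with $\sigma'=(1+\tau')/2$ and $0<\tau'\le\tau_0$. Call the new windows $Q_k'$, with centers $q_k'$, and take $q_1'$ on the ray $\mathbb R_+\omega'$. Condition (9) reads
$$a(q_1')^2=(1-r'^2)^2\,\frac{b(q_2)^2\,\tau^n|Q|}{\sigma'^n|P|}.\tag{13}$$
As before, it determines $q'_1$. All $|q_k'|$ are $\approx X$, and consecutive centers are at distance $\gtrsim X$.

We choose $\tau'$ so that $Q_2'$ is full as well. By (10), this means
$$n\log\tau'=H(\tau,\tau'):=\log\frac{r'^2\,\sigma'^n\,a(q_1')^2}{a(q_2')^2}.$$
The argument for (11) and (12) gives
$$e^H\approx r^2,\qquad|\partial_{\tau'}H|\le C,\qquad|\partial_\tau H|\le C/\tau_0.$$
For small $\tau_0$, the function $n\log\tau'-H$ has $\tau'$-derivative at least $n/(2\tau')$ on $(0,\tau_0]$. It tends to $-\infty$ at $0$ and is positive at $\tau_0$. So it has a unique zero $\tau'(\tau)$, which is $C^1$ and satisfies
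$$\tau'\approx r^{2/n},\qquad|d\tau'/d\tau|\le C\tau'/\tau_0.$$

The window $Q_2'$ has half-side $\tau's_P\gtrsim\epsilon^2w$, which exceeds $\lambda$ by (5). The other $Q_k'$ have half-sides $\approx w$, and those with $k\ge3$ have ratio $\lesssim r^2$. This verifies (6).

*The two reflections form one batch.* We have already shown that centers on the same side are separated. By (11) and polar coordinates, $q_1$ has density $\lesssim X^{-n}$. By (8), so does each $q_k$.

For $q_1'$, differentiate (13) along $\tau'=\tau'(\tau)$. The contributions of $r'$ and $\sigma'$ tend to zero as $\lambda\to\infty$. With (12), this gives
$$\frac d{d\tau}\log a(q_1')^2\ge\frac n{2\tau_0}-C\ge1,$$
once $\tau_0$ is fixed small enough. By (3), $\log|q_1'|$ is therefore monotone in $\tau$, with derivative bounded away from zero, for fixed $\omega,\omega'$. Polar coordinates show that $q_1'$, and hence each $q_k'$, has density $\lesssim X^{-n}$.

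*Termination.* The windows $Q_1,Q_1',Q_2'$ are full, and we have reflected in $P$ and $Q_2$. The next generation consists of the $Q_k$ and $Q_k'$ with $k\ge3$. They satisfy the size assumptions of this step, and their ratios are at most $r^{3/2}$. We repeat the step on those whose ratio exceeds $\epsilon$.

Since $(3/2)^{17}/5000>1/6$, all ratios in generation 19 are below $\epsilon$, and the process stops. Each step creates $2\Gamma$ windows, so each cell produces $\lesssim1$ windows in total.

**Step 7: filling the remaining space.** Let $g$ be $f$ with all the packets of Steps 3–6 added. There are at most $\lambda^C$ of them. Let $W_j$ be the union of the windows on side $j$ that are full or in which we reflected. All other windows have ratio at most $\epsilon$.

Since windows are disjoint, Lemma 7, (7) and Step 4 give
$$
\begin{aligned}
&|g_j|\le(1+C\epsilon)a_j\ \text{ everywhere},\\
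&|g_j|\le C\epsilon a_j\ \text{ outside }B_j(\lambda)\cup W_j,\\
&\int_{B_j(\lambda)\cup W_j}\big|a_j^2-|g_j|^2\big|\le C\epsilon .
\end{aligned}
$$
The balls $B_0(\lambda)$ and $B_1(\lambda)$ have equal mass, and $\|g_0\|=\|g_1\|$. So the masses of $W_0$ and $W_1$ differ by $O(\epsilon)$.

For $i=5,\dots,19$, apply Lemma 8 with $\Lambda=\lambda^{i/5}$ to
$$\Omega_j^{(i)}=B_j(\lambda^{(i+1)/5})\setminus\big(B_j(\lambda^{i/5})\cup W_j\big).$$
We check its hypotheses. All windows lie in the last shell, so the two masses agree up to $O(\epsilon)$ for each $i$. The spheres have radius at least $c\lambda$, and the windows have half-side at least $\lambda$. So the boundary layers have total mass $O(\lambda^{-1/5})$.

Let $v^{(i)}$ be the resulting functions, and set
$$f'=(1+C\epsilon)^{-1}\Big(g\pm v^{(5)}+\sum_{i=6}^{19}v^{(i)}\Big),\tag{14}$$
with either sign and $C$ large. We check (4) at scale $\lambda^4$.

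- The first condition holds by the choice of $C$.
- Outside $B_j(\lambda^4)$, everything added is negligible, hence at most $\lambda^{-2}|x|^{-2n-2}$. This gives the second condition.
- The remaining deficit is $O(\lambda^{-1/6})$, which is less than $\lambda^{-4/25}$. This gives the third.

Finally, $\int_{B_0(\lambda)}|f'-f|^2\le C\delta$ by Step 3. Outside this ball, $|f'-f|\le2a_0$. Since $\delta\le m(\lambda)$, we obtain $\|f'-f\|^2\le Cm(\lambda)$. ∎

### B.4 Proof of Theorem 6

**Existence.** Let $\lambda_0=R^{6/5}$ and $\lambda_{k+1}=\lambda_k^4$. Apply Lemma 8 with $\lambda=\Lambda=R$ and $\Omega_j=B_j(\lambda_0)$, and divide the result by $1+CR^{-1/6}$. Its deficit is $O(R^{-1/6})$, which is less than $\lambda_0^{-1/25}$. We obtain a $\lambda_0$-admissible function $f^{(0)}$.

Proposition 9 now gives $\lambda_k$-admissible functions $f^{(k)}$. Since $m(\lambda_{k+1})=\lambda_k^{-3\alpha}m(\lambda_k)$, they converge in $L^2$ to a function $F$, with
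$$\|F-f^{(k)}\|^2\le Cm(\lambda_k).\tag{15}$$
The limit satisfies $|F_j|\le a_j$ almost everywhere. By (4), $\|f^{(k)}\|^2\ge1-m(\lambda_k)-\lambda_k^{-1/25}$. Hence $\|F_j\|=1=\|a_j\|$, which forces $|F_j|=a_j$. Proposition 2 gives part 1.

**Non-uniqueness.** At stage $k$, write the two outcomes of (14) as $f^\pm=(1+C\epsilon)^{-1}(u\pm v)$, with $v=v^{(5)}$. By Lemma 8 and Step 7,
$$\|u\|^2\ge\|v\|^2\ge m(\lambda_k)/2,\qquad\langle u,v\rangle=O(\epsilon).$$
For $|\zeta|=1$ we have $|1-\zeta|^2+|1+\zeta|^2=4$. As $\epsilon$ is much smaller than $m(\lambda_k)$, it follows that
$$\|f^+-\zeta f^-\|^2\ge m(\lambda_k).$$
By (15), all later stages together move each function by a squared distance of at most $C\lambda_k^{-3\alpha}m(\lambda_k)$. Fix all other choices as functions of the preceding signs. Then distinct sign sequences give limits that do not differ by a constant phase. This proves part 2.

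**Classical limit.** The pairing of small cubes in $f^{(0)}$ was arbitrary. Here $\mu=R^{-2n/3}\to0$. On side $j$, the measure $\sum\mu\,\delta_{p/R}$, summed over the centers of the small cubes, converges weakly to $\rho_j$.

Fix $\theta>0$ and a finite partition $(E_i)$ of $\mathbb R^n$ into sets with null boundaries. For large $R$ we can, for all $i,l$, pair $\lfloor(1-\theta)\gamma(E_i\times E_l)/\mu\rfloor$ cubes centered in $RE_i$ on side $0$ with cubes centered in $RE_l$ on side $1$. Pair the rest arbitrarily. Let $\theta\to0$ and refine the partition slowly as $R\to\infty$. The paired centers $(p,q)$ then satisfy
$$\sum\mu\,\delta_{(p/R,\,q/R)}\rightharpoonup\gamma.\tag{16}$$

In the variables of Proposition 2,
$$G_\beta(\xi,\eta)=e(-h|\eta|^2/2)\int e\big((\xi-\eta)\cdot x/R\big)\,F(x+\eta/R)\,\overline{F(x)}\,dx .$$
By (15), replacing $F$ with $f^{(0)}$ changes this by $O(R^{-\alpha/10})$.

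The packets of $f^{(0)}$ have disjoint sources. Their sources and targets have sides between $cR^{1/3}$ and $R^{3/5}$. So on the support of a packet $A\chi_Pe(\Phi)$ we have, uniformly,
$$f^{(0)}(x+\eta/R)=A\,e\big(\Phi(x)+\eta\cdot q/R\big)\big(\chi_P(x)+o(1)\big),\qquad x/R=p/R+o(1).$$
Summing over the packets gives
$$G_\beta(\xi,\eta)=\sum\mu\;e\big(\xi\cdot p/R+\eta\cdot(q-p)/R\big)+o(1).$$
By (16), this converges to the limit in Definition 3, which proves part 3. ∎
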